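\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\i}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\begin{document}

\title[The left tail of the ${\rm Airy}_{2\to1}$ marginal]{The left tail of the ${\rm Airy}_{2\to1}$ marginal distribution\\ and its transition to GOE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute, up to a factor $1+o(1)$, the left tail of the one-point distribution of the ${\rm Airy}_{2\to1}$ process, which is the limit law of point-to-half-line last passage percolation. At the origin the tail is
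$(5/4)^{1/12}\e^{\zeta'(-1)}|s|^{-1/8}\exp(-\frac{2}{15}|s|^3-\frac{2}{3\sqrt5}|s|^{3/2})$.
The observation point is allowed to move with $s$. The resulting formula interpolates between the Tracy--Widom GUE and GOE tails. It reaches the latter through a fourth order phase transition, whose critical window we describe by a parabolic cylinder kernel. We also compute the left tail of the flat--Brownian law of Borodin, Ferrari and Sasamoto, for observation points in the interior of the crossover region.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The purpose of this article is to determine the left tail of the ${\rm Airy}_{2\to1}$ marginal distribution, including the multiplicative constant, and to describe how it passes from the GUE tail to the GOE tail.

Let us first recall where this distribution comes from. Attach independent exponential weights $W_{i,j}$ of rate $2\gamma$ to the sites of $\mathbb N^2$. The \emph{point-to-half-line} last passage time is
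\[
\tau^{\text{h-flat}}_{N}:=\max_{\pi}\sum_{(i,j)\in\pi}W_{i,j}\,,
\]
where $\pi$ ranges over the directed paths from $(1,1)$ to $\{i+j=N+1,\ i\le j\}$. Using symplectic Schur functions, Bisi and Zygouras~\cite{BZ19} proved that
\[
\lim_{N\to\infty}\P\big(\tau^{\text{h-flat}}_{2N}\le 2N/\gamma+rN^{1/3}\big)=F_{2\to1}(2^{-1/3}\gamma r)\,,
\]
where $F_{2\to1}$ is the law at the origin of the ${\rm Airy}_{2\to1}$ process of~\cite{BFS08}. Our first result is the following. As usual, $\zeta$ is the Riemann zeta function, and $\sim$ means that the ratio tends to one.

\begin{theorem}\label{thm:origin}
As $s\to-\infty$,
\[
F_{2\to1}(s)\sim\Big(\frac54\Big)^{1/12}\e^{\zeta'(-1)}\,|s|^{-1/8}
\exp\Big\{-\frac{2}{15}|s|^3-\frac{2}{3\sqrt5}|s|^{3/2}\Big\}\,.
\]
\end{theorem}

To prove this we let the end of the half-line move. Denote by $\mathcal A_2$ the ${\rm Airy}_2$ process and set
\[
F(s,x):=\P\Big(\sup_{y\ge x}\big(\mathcal A_2(y)-y^2\big)\le s\Big)\,.
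\]
By~\cite[Theorem 1]{QR13}, these are the marginals of the ${\rm Airy}_{2\to1}$ process up to a deterministic shift, and $F(s,0)=F_{2\to1}(s)$. After a conjugation of the kernel, that theorem reads $F(s,x)=\det(I-K_x)_{L^2(s,\infty)}$, where
\begin{equation}\label{eq:Kx}
\begin{gathered}
K_x(u,v):=\int_0^\infty\big[A_x(u+y)+A_x(u-y)\big]A_{-x}(v+y)\diff y\,,\\
A_x(u):=\e^{2x^3/3+xu}\Ai(u+x^2)\,.
\end{gathered}
\end{equation}
The Tracy--Widom GUE and GOE distributions $F_2$ and $F_1$ are the two ends of this family \cite{QR13,J03}:
\begin{equation}\label{eq:ends}
\lim_{x\to+\infty}F(m-x^2,x)=F_2(m)\,,\qquad F(s,-\infty)=F_1(4^{1/3}s)\,.
\end{equation}

We call $\{s<0,\ -\sqrt{|s|/2}<x<\sqrt{|s|}\}$ the \emph{crossover region}. It is parametrized bijectively by $a,b>0$ through
\begin{equation}\label{eq:ab}
x=a-b\,,\qquad s=-(a+b)^2-b^2\,.
\end{equation}
Explicitly, $a=(q+3x)/5$ and $b=(q-2x)/5$, where $q:=2a+3b=\sqrt{5|s|-x^2}$. We define
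\begin{gather*}
H:=\tfrac23\,b^3\,(8a^3+9a^2b+6ab^2+2b^3)\,,\qquad J:=2ab^2+\tfrac43\,b^3\,,\\
\Lambda:=\min\{(ab)^{3/2},\,a^2b\}\,.
\end{gather*}

\begin{theorem}\label{thm:main}
Uniformly in the crossover region, as $\Lambda\to\infty$,
\[
F(s,x)\sim\frac{\e^{\zeta'(-1)}}{\big(16\,a^2b^3(2a+3b)\big)^{1/24}}\;\e^{-H-J}\,.
\]
\end{theorem}

Every fixed $x$ is covered, and Theorem~\ref{thm:origin} is the case $a=b=\sqrt{|s|/5}$. The next result treats the left boundary of the crossover region and everything beyond it. With $D_\nu$ the parabolic cylinder function, set
\begin{gather*}
W(t,t'):=\frac{D_{-1/2}(t)D_{-3/2}(t')-D_{-3/2}(t)D_{-1/2}(t')}{4\sqrt2\,\pi\,(t-t')}\,,\\
\mathcal D(\tau):=\det(I+W)_{L^2(-\tau,\infty)}\,.
\end{gather*}

\begin{theorem}\label{thm:window}
Let $x=-\sqrt{|s|/2}+\tau\,(32|s|)^{-1/4}$. For every $\tau_0\in\R$, uniformly in $\tau\le\tau_0$,
\[
\lim_{s\to-\infty}\frac{F(s,x)}{F_1(4^{1/3}s)}=\mathcal D(\tau)\,.
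\]
\end{theorem}

Together with~\eqref{eq:ends}, these theorems give the asymptotics of $F(s,x)$ however $x$ varies with $s\to-\infty$. Indeed, every sequence has a subsequence along which $\Lambda\to\infty$, or $\tau$ is bounded above, or $x>0$ and $s+x^2$ is bounded below. In the last case $F(s,x)\sim F_2(s+x^2)$.

In particular, the rate $\lim|s|^{-3}|\log F(s,\xi\sqrt{|s|})|$ equals the GOE value $1/6$ for all $\xi\le-1/\sqrt2$. It then decreases along an algebraic curve, passes through $2/15$ at $\xi=0$, and vanishes for $\xi\ge1$. We will see that $\partial_xH=-8a^3b^2$, so the transition at $\xi=-1/\sqrt2$ is of fourth order. Moreover, $\mathcal D(-\infty)=1$ and $\mathcal D(+\infty)=\infty$ (Corollary~\ref{cor:D}). Hence, if $\mathcal A_2(y)-y^2$ is conditioned to stay below $s$ on $[x,\infty)$, the probability that it does so on the whole line drops from $1$ to $0$ in a window of width $|s|^{-1/4}$ around $x=-\sqrt{|s|/2}$.

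Our last result concerns the \emph{flat--Brownian} law, which arises from initial data that are flat on one side and stationary on the other. We define it as
\begin{equation}\label{eq:G}
\begin{gathered}
G(s,x):=\det(I-K_x-A_x\otimes B_x)_{L^2(s,\infty)}\,,\\
B_x(v):=1-2\int_v^\infty A_{-x}(y)\diff y\,,
\end{gathered}
\end{equation}
the determinant being understood as a Fredholm series. Up to a deterministic shift, this is the marginal of the transition process of~\cite{BFS09} with $M=1$ and $\kappa=0$; see Corollary 7 there for the rank one structure.

\begin{theorem}\label{thm:G}
As $s\to-\infty$, uniformly for $x/\sqrt{|s|}$ in compact subsets of $(-1/\sqrt2,1)$,
\[
G(s,x)\sim\sqrt{\frac{2b}{a+4b}}\;\e^{-a^3/3-3a^2b}\,F(s,x)\,.
\]
In particular,
\[
G(s,0)\sim2^{1/3}5^{-5/12}\e^{\zeta'(-1)}|s|^{-1/8}\exp\Big\{-\frac2{15}|s|^3-\frac{4}{3\sqrt5}|s|^{3/2}\Big\}\,.
\]
\end{theorem}

All our statements concern the limit laws. We do not treat deviations of $\tau^{\text{h-flat}}_N$ at finite $N$.

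\vskip2mm
The model for these results is the left tail of the Tracy--Widom distributions. As $s\to-\infty$,
\begin{align}
F_2(s)&\sim2^{1/24}\e^{\zeta'(-1)}|s|^{-1/8}\e^{-|s|^3/12}\,,\label{eq:GUE}\\
F_1(s)&\sim2^{-11/48}\e^{\zeta'(-1)/2}|s|^{-1/16}\e^{-|s|^3/24-|s|^{3/2}/(3\sqrt2)}\,.\label{eq:GOE}
\end{align}
The constant in~\eqref{eq:GUE} was conjectured in~\cite{TW94} and proved by Deift, Its and Krasovsky~\cite{DIK08}. Baik, Buckingham and DiFranco~\cite{BBD08} gave another proof and obtained~\eqref{eq:GOE}.

Wedge, flat and Brownian initial data, together with their three junctions, make up the six classical KPZ subclasses. Four of the six one-point laws were expressed through the Hastings--McLeod solution of Painlev\'e II in \cite{TW94,TW96,BR00}, and their tails can be studied from there. The other two are $F$ and $G$. A bound on the right tail of $F$ is in~\cite{QR13}. On the left, the inequalities $F_1(4^{1/3}s)\le F_{2\to1}(s)\le F_2(s)$ confine the cubic coefficient to $[1/12,1/6]$. Quastel and Rodriguez~\cite{QRo26}, following a heuristic of~\cite{QR22}, have recently extracted the leading cubic term from the KP equation for asymptotically parabolic initial data that are locally bounded below. That class does not contain half-flat data.

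\vskip2mm
Our method rests on exchanging the roles of height and position. The kernel $K_x$ is an integral of rank one kernels over the half-line $(x,\infty)$; this representation appears in the work of Rahman~\cite[Example 3]{Ra26}. We show that multiplying the two factors in the opposite order produces a symmetric kernel on $L^2(x,\infty)$ which is integrable in the sense of~\cite{IIKS90}. Position then becomes the spectral variable of a $2\times2$ Riemann--Hilbert problem. It plays a similar role in the formulae of~\cite{BLS12} for the maximizer of $\mathcal A_2(y)-y^2$.

We analyze this problem by the Deift--Zhou method~\cite{DZ93}, with the Airy and Bessel parametrices of \cite{DKMVZ99,KMVV04}. As in~\cite{DIK08}, the constant is found by integrating a differential identity from a regime where it is known. Here that regime is~\eqref{eq:GUE}, and reaching it requires estimates that remain uniform at the boundary of the crossover region.

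\vskip2mm
{\bf Organization of the paper}: Section~\ref{sec:RH} derives the integrable kernel and its Riemann--Hilbert problem. Section~\ref{sec:SD} contains the steepest descent analysis. Theorems~\ref{thm:main}, \ref{thm:window} and~\ref{thm:G} are proved in Sections~\ref{sec:half}, \ref{sec:window} and~\ref{sec:G}.

\section{From the ${\rm Airy}_{2\to1}$ kernel to a Riemann--Hilbert problem}\label{sec:RH}

Fix $s\in\R$ and set
\[
\theta(k):=\tfrac23k^3+sk\,,\qquad\varphi(k):=\Ai(s+k^2)\,,\qquad\psi(k):=\Ai'(s+k^2)-k\Ai(s+k^2)\,.
\]
The kernel
\[
\cK(k,l):=\frac{\varphi(k)\psi(l)-\psi(k)\varphi(l)}{k-l}
\]
is a Schwartz function on $\R^2$, so it defines a trace class operator on $L^2(\R)$.

\begin{proposition}\label{prop:kernel}
For $-\infty\le x<\infty$, we have $F(s,x)=\det(I-\cK)_{L^2(x,\infty)}$.
\end{proposition}

\begin{proof}
With primes denoting derivatives in $u$, the Airy equation gives
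\begin{equation}\label{eq:heat}
\partial_kA_k=A_k''=2kA_k'+uA_k\,.
\end{equation}
Differentiate~\eqref{eq:Kx} in $x$ and integrate by parts twice. The square bracket in~\eqref{eq:Kx} is even in $y$, so only one boundary term survives: $\partial_xK_x(u,v)=2A_x(u)A_{-x}'(v)$. For $x>0$ we have
\[
|K_x(u,v)|\le2\|\Ai\|_\infty\,\e^{x(u-v)}\int_{v+x^2}^\infty|\Ai(y)|\diff y\,,
\]
which vanishes as $x\to\infty$. Therefore
\begin{equation}\label{eq:rankone}
K_x(u,v)=-2\int_x^\infty A_k(u)A'_{-k}(v)\diff k\,.
\end{equation}
By~\eqref{eq:heat}, the derivative of $A_{-k}'A_l-A_{-k}(A_l'-2lA_l)$ equals $-2(k-l)A'_{-k}A_l$. Integrating over $(s,\infty)$, we get
\begin{equation}\label{eq:swap}
-2\int_s^\infty A'_{-k}(u)A_l(u)\diff u=\e^{\theta(l)-\theta(k)}\,\cK(k,l)\,.
\end{equation}

Let $x$ be finite. For $k>0$ we have the Fourier representation
\begin{equation}\label{eq:fourier}
A_k(u)=\frac1\pi\int_0^\infty\e^{-ky^2}\cos(y^3/3+uy)\diff y\,,
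\end{equation}
so $\|A_k\|_{L^2(s,\infty)}$ is bounded for $k\ge x$. Also, $\|A'_{-k}\|_{L^2(s,\infty)}=O(\e^{-k^3})$ as $k\to+\infty$. Thus~\eqref{eq:rankone} writes $K_x$ as a product of the Hilbert--Schmidt kernels $A_k(u)\e^{-k}$ and $-2\e^kA'_{-k}(v)$. By~\eqref{eq:swap}, the product in the opposite order is a conjugate of $\cK$, and so has the same Fredholm series. The claim follows from $\det(I-PQ)=\det(I-QP)$. The case $x=-\infty$ is obtained as a limit.
\end{proof}

Since $F(s,x)\ge F_1(4^{1/3}s)>0$, the operator $I-\cK$ is invertible on $L^2(x,\infty)$. Put $f_0:=(\varphi,\psi)^T$, $\bv:=(I-\cK)^{-1}f_0$ and
\[
Y(k):=I-\int_x^\infty\frac{\bv(l)\,(\psi(l),-\varphi(l))}{l-k}\diff l\,.
\]
We use the following standard facts on integrable operators \cite{IIKS90,DIZ97}. The matrix $Y$ has determinant one, equals $I+O(1/k)$ at infinity, and has at most a logarithmic singularity at $x$. Its boundary values on $(x,\infty)$ satisfy
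\begin{equation}\label{eq:Yjump}
Y_+=Y_-\big(I-2\pi\i\,f_0\,(\psi,-\varphi)\big)\,.
\end{equation}
The vector $\bv=Yf_0$ is entire. The kernel $R$ of $(I-\cK)^{-1}\cK$ satisfies
\begin{equation}\label{eq:res}
R(k,l)=\frac{\det(\bv(k),\bv(l))}{k-l}\,,\qquad
\partial_x\log F=R(x,x)=\det(\bv'(x),\bv(x))\,,
\end{equation}
the second identity being for finite $x$.

We now make the jump constant. Let $\omega:=\e^{2\pi\i/3}$ and $y_j(\xi):=\omega^j\Ai(\omega^j\xi)$ for $j=0,1,2$. Extend the definition of $f_0$ by
\[
f_j(k):=\big(y_j(s+k^2),\ y_j'(s+k^2)-k\,y_j(s+k^2)\big)^T\,.
\]
The connection formula and the Wronskian of the Airy functions give $f_0+f_1+f_2=0$ and $\det(f_2,f_0)=\i/(2\pi)$. Hence~\eqref{eq:Yjump} yields $Y_+f_2=-Y_-f_1$. Define
\[
\Phi:=\begin{cases}Y\,(f_2,f_0)&\Im k>0\,,\\ Y\,(-f_1,f_0)&\Im k<0\,,\end{cases}
\qquad U(t):=\mat1t01\,,\qquad L(t):=\mat10t1\,.
\]
Then $\Phi$ is analytic off $(-\infty,x]$, its second column is $\bv$, and
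\begin{equation}\label{eq:Phi}
\det\Phi=\frac{\i}{2\pi}\,,\qquad\Phi_+=\Phi_-L(-1)\quad\text{on }(-\infty,x)\,.
\end{equation}

We will need two cases. In the \emph{half-line case}, $(s,x)$ is given by~\eqref{eq:ab} with $a,b>0$. In the \emph{full-line case}, $x=-\infty$, $a=0$ and $s=-2b^2$ with $b>0$. In both we use the variable $z:=k-(a-b)$ and the rays
\[
\gamma_1:=\tfrac32b+\e^{2\pi\i/5}\R_+\,,\qquad\gamma_2:=-2a+\e^{3\pi\i/5}\R_+\,.
\]
They cut the upper half of the $z$-plane into regions $\Omega_1^+,\Omega_2^+,\Omega_3^+$, numbered from right to left. Let $\Omega_j^-$ be their complex conjugates, and define
\begin{equation}\label{eq:Psi}
\Psi:=\Phi\ \text{ in }\Omega_1^\pm\,,\qquad\Psi:=\Phi\,U(\pm1)\ \text{ in }\Omega_2^\pm\,,\qquad\Psi:=\Phi\,U(\pm1)L(\mp1)\ \text{ in }\Omega_3^\pm\,.
\end{equation}
Equivalently, $Y^{-1}\Psi$ is given by the table
\begin{equation}\label{eq:table}
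\begin{array}{c|ccc}
&\Omega_3&\Omega_2&\Omega_1\\\hline
+&(-f_0,-f_1)&(f_2,-f_1)&(f_2,f_0)\\
-&(f_0,-f_2)&(-f_1,-f_2)&(-f_1,f_0)
\end{array}
\end{equation}
We write $\sigma_3:=\operatorname{diag}(1,-1)$ and use principal branches throughout.

\begin{proposition}\label{prop:RH}
The jumps $\Psi_-^{-1}\Psi_+$ are of the form $U(\pm1)$ on $\gamma_1,\bar\gamma_1$ and $L(\pm1)$ on $\gamma_2,\bar\gamma_2$. On the real $z$-axis, oriented to the right, the jump is trivial on $(\frac32b,\infty)$ and equals $U(2)$ on $(0,\frac32b)$. In the half-line case the remaining jumps are
\[
\mat01{-1}0\ \text{ on }(-2a,0)\,,\qquad-U(-1)\ \text{ on }(-\infty,-2a)\,.
\]
In the full-line case the jump on $(-\infty,0)$ is $-U(-2)$. In both cases, as $k\to\infty$,
\begin{equation}\label{eq:infty}
\Psi=\frac1{2\sqrt\pi}\mat{-\i}00{-2}\big(I+O(1/k)\big)\,k^{-\sigma_3/2}\e^{\theta\sigma_3}\,.
\end{equation}
\end{proposition}

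\begin{proof}
The jumps follow by multiplying the matrices in~\eqref{eq:Phi} and~\eqref{eq:Psi}; in the full-line case $\Phi$ is entire. For~\eqref{eq:infty}, use the expansions of $\Ai(\xi)$ and $\Ai'(\xi)$ in $|\arg\xi|<\pi$, together with $\frac23k^3(1+s/k^2)^{3/2}=\theta+O(1/k)$. Consider sectors of half-opening less than $\pi/2$. In those centered at $\arg k=\pi/3$ and $\pi$, the vectors $f_2$ and $-f_0$, respectively, behave as the first column of~\eqref{eq:infty}. In those centered at $0$ and $2\pi/3$, the vectors $f_0$ and $-f_1$, respectively, behave as the second column. This covers the upper row of~\eqref{eq:table}, and the lower row follows by complex conjugation.
\end{proof}

\section{Steepest descent analysis}\label{sec:SD}

In this section we are in the half-line case. We set $\rho:=\min\{a,b\}$, so that $\Lambda=a^{3/2}b\rho^{1/2}$. The positive constants $c,C$, and those implied by $O$ and $\asymp$, do not depend on $a$ and $b$.

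\begin{proposition}\label{prop:SD}
For $\Lambda$ larger than an absolute constant,
\[
\partial_x\log F=8a^3b^2+2ab+\frac1{16b}-\frac1{16a}+\frac{b}{48aq}-\frac{5b}{48q^2}+O\Big(\frac1{\rho\Lambda}\Big)\,.
\]
\end{proposition}

\begin{proof}
{\bfseries Step 1: The phase function.} Define
\[
\eta(z):=\tfrac23\,z^{1/2}(z+2a)^{3/2}(z-3b)\,,\qquad d(z):=\frac{\sqrt z+\sqrt{z+2a}}{\sqrt{2a}}\,,\qquad g:=\eta-\log d\,.
\]
Expanding at infinity and using~\eqref{eq:ab}, we find
\begin{equation}\label{eq:etainf}
\begin{gathered}
\eta(z)=\theta(k)-\theta(x)-\chi+\frac{c_*}{z}+\cdots\,,\\
\chi:=\tfrac13a^3+3a^2b\,,\qquad c_*:=\tfrac14a^3(a+4b)\,.
\end{gathered}
\end{equation}
Since $d\sim\sqrt{2z/a}$, formula~\eqref{eq:infty} shows that $\Psi\e^{-g\sigma_3}$ has an invertible limit at infinity. We have $g_++g_-=0$ on $(-2a,0)$ and $\e^{g_+}=-\e^{g_-}$ on $(-\infty,-2a)$. Hence $\Psi\e^{-g\sigma_3}$ has the same jump as $\Psi$ on $(-2a,0)$. Its other jumps are $U(t\e^{2g})$ on $\Sigma_U$ and $L(t\e^{-2g})$ on $\Sigma_L$, with $|t|\le2$, where
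\[
\Sigma_U:=(-\infty,-2a)\cup(0,\tfrac32b)\cup\gamma_1\cup\bar\gamma_1\,,\qquad\Sigma_L:=\gamma_2\cup\bar\gamma_2\,.
\]

We claim that, for all $a\ge0$ and $b>0$,
\begin{equation}\label{eq:sign}
\Re\eta\le-c|\eta|\ \text{ on }\Sigma_U\,,\qquad\Re\eta\ge c|\eta|\ \text{ on }\Sigma_L\,.
\end{equation}
On the two real intervals $\eta$ is negative. For $\Im z>0$, let $\alpha_1\le\alpha_0\le\alpha_2$ be the arguments of $z+2a$, $z$ and $z-3b$, so that $\arg\eta=\frac12\alpha_0+\frac32\alpha_1+\alpha_2$. On $\gamma_2$ we have $\alpha_1=3\pi/5$, and therefore $\arg\eta\in[9\pi/5,12\pi/5]$. On $\gamma_1$ we have $\alpha_0\le2\pi/5\le\alpha_2$ and
\[
\alpha_0+\alpha_2=\arg\big((z-\tfrac32b)^2-\tfrac94b^2\big)\in[4\pi/5,\pi]\,.
\]
It follows that $3\pi/5\le\frac12\alpha_0+\alpha_2\le\arg\eta\le2\alpha_0+\alpha_2\le7\pi/5$ there. This proves~\eqref{eq:sign}.

{\bfseries Step 2: The outer parametrix.} Let
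\[
\beta:=\sqrt{\frac a\rho}\,\frac{\sqrt z}{\sqrt{z+2a}}\,,\qquad V:=\mat1\i{-1}\i\,,\qquad M:=\beta^{-\sigma_3/2}V\,.
\]
The matrix $M$ is analytic off $[-2a,0]$ and has the same jump as $\Psi$ on $(-2a,0)$. Fix a small absolute constant $\delta>0$ and consider the discs
\[
\mathcal U_0:=\{|z|<\delta\rho\}\,,\qquad\mathcal U_1:=\{|z+2a|<\delta a\}\,.
\]
Outside them we set
\begin{equation}\label{eq:Eout}
E:=\sC\,\Psi\,\e^{-g\sigma_3}M^{-1}\,,
\end{equation}
where the constant matrix $\sC$ is chosen so that $E(\infty)=I$. Since $\det M=2\i$, formula~\eqref{eq:Phi} gives $\det\sC=4\pi$ and $\det E=1$.

On the part of $\Sigma_U\cup\Sigma_L$ outside the discs, we have $|z|\ge c\rho$, $|z+2a|\ge ca$ and $|z-3b|\ge cb$. Thus $|\eta|\ge c\Lambda|z/\rho|^{1/2}$, while $|\beta|^{\pm2}$ and $|d|^{\pm2}$ are $O(|z/\rho|)$. By~\eqref{eq:sign}, the jump of $E$ there is
\begin{equation}\label{eq:expsmall}
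I+O\big(\exp\{-c\Lambda|z/\rho|^{1/2}\}\big)\,.
\end{equation}

{\bfseries Step 3: The parametrix at $z=0$.} In $\mathcal U_0$ write $u:=-g$. Since $\log d=\operatorname{arcsinh}\sqrt{z/2a}$, the function
\begin{equation}\label{eq:ubeta}
\frac u\beta=\sqrt{\frac\rho a}\,\Big[\tfrac23(z+2a)^2(3b-z)+\frac{\sqrt{z+2a}}{\sqrt z}\log d\Big]
\end{equation}
is analytic in $\mathcal U_0$. The first term in the bracket has size $a^2b\ge\Lambda$, and the second is $O(1)$. In particular,
\begin{equation}\label{eq:mulambda}
\begin{gathered}
u^2=\mu z+\cdots\,,\qquad\mu:=\frac{(8a^2b+1)^2}{2a}\,,\\
\lambda:=\frac u\beta(0)=(8a^2b+1)\sqrt{\rho/a}\asymp\Lambda\,.
\end{gathered}
\end{equation}
With $\mathsf I_0$ and $\mathsf K_0$ the modified Bessel functions, define
\[
P_0:=\sqrt{\frac2\pi}\,\Big(\frac u\beta\Big)^{\sigma_3/2}
\mat{\mathsf K_0(u)}{\pi\i\,\mathsf I_0(u)}{u\mathsf K_0'(u)}{\pi\i\,u\mathsf I_0'(u)}\,,\qquad
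E:=\sC\,\Phi P_0^{-1}\quad\text{in }\mathcal U_0\,.
\]
We have $\det P_0=2\i$. The identity $\mathsf K_0(\e^{\pm\pi\i}u)=\mathsf K_0(u)\mp\pi\i\,\mathsf I_0(u)$ shows that $P_0$ has the jump~\eqref{eq:Phi}. Both $\Phi$ and $P_0$ are at most logarithmic at $z=0$, so $E$ is analytic in $\mathcal U_0$.

By the same identity, the second column of $P_0U(\pm1)$ is built from $\pm\mathsf K_0(\e^{\mp\pi\i}u)$. On $\partial\mathcal U_0$ we have $|u|\asymp\Lambda$, $|\beta|\asymp1$ and $\arg u=\frac12\arg z+O(\delta)$. We may therefore use the expansions
\begin{align*}
\mathsf K_0(u)&=\sqrt{\frac\pi{2u}}\,\e^{-u}\Big(1-\frac1{8u}+O(u^{-2})\Big)\,,\\
\mathsf K_0'(u)&=-\sqrt{\frac\pi{2u}}\,\e^{-u}\Big(1+\frac3{8u}+O(u^{-2})\Big)\,,
\end{align*}
which hold in closed subsectors of $|\arg u|<3\pi/2$. We orient both circles clockwise. The jump of $E$ on $\partial\mathcal U_0$ is then
\begin{equation}\label{eq:Delta0}
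\begin{gathered}
P_0U(\pm1)\e^{u\sigma_3}M^{-1}=I+\Delta_0+O(\Lambda^{-2})\,,\\
\Delta_0:=\frac1{8u}\mat0{\beta^{-1}}{-3\beta}0=O(\Lambda^{-1})\,.
\end{gathered}
\end{equation}

{\bfseries Step 4: The parametrix at $z=-2a$.} In $\mathcal U_1$ write $w:=-z-2a$ and $\xi:=w\,(-z)^{1/3}(3b-z)^{2/3}$, so that $\frac23\xi^{3/2}=-\eta$. Let $\mathsf A$ be the matrix given by the table~\eqref{eq:table} with $f_j$ replaced by $(y_j(\xi),y_j'(\xi))^T$. Since $Y$ is analytic in $\mathcal U_1$, the matrices $\mathsf A$ and $\Psi$ have the same jumps there. For $z\in\partial\mathcal U_1$ with $\pm\Im z>0$, the Airy expansions give
\[
\mathsf A=\mp\frac{\xi^{-\sigma_3/4}}{2\sqrt\pi}\Big(I-\frac1{72\eta}\mat05{-7}0+O(\eta^{-2})\Big)V\e^{\eta\sigma_3}\,.
\]
Here $\arg\xi=\arg w+O(\delta)$, so every Airy function is evaluated at a point whose argument is at most $14\pi/15+O(\delta)$ in absolute value. Define
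\[
S:=\frac1{\sqrt{2a}}\mat{\sqrt w}{\sqrt{-z}}{\sqrt{-z}}{\sqrt w}\,,\qquad
P_1:=-2\i\sqrt\pi\,\beta^{-\sigma_3/2}S\,\xi^{\sigma_3/4}\,\mathsf A\,,
\]
and set $E:=\sC\,\Psi P_1^{-1}$ in $\mathcal U_1$. As $\beta=\sqrt{a/\rho}\,\sqrt{-z}/\sqrt w$, the factor in front of $\mathsf A$ is analytic and invertible. Hence $E$ is analytic in $\mathcal U_1$.

From $d=\pm\i(\sqrt{-z}+\sqrt w)/\sqrt{2a}$ one checks that $\mp Vd^{\sigma_3}=\i S^{-1}V$. On $\partial\mathcal U_1$ we have $|\eta|\asymp a^2(a+b)\ge\Lambda$ and $|\beta/\eta|\asymp\rho/(a\Lambda)$. The jump of $E$ on this circle is therefore
\begin{equation}\label{eq:Delta1}
\begin{gathered}
P_1\e^{-g\sigma_3}M^{-1}=I+\Delta_1+O\Big(\frac\rho{a\Lambda^2}\Big)\,,\\
\Delta_1:=-\frac1{72\eta}\,\beta^{-\sigma_3/2}S\mat05{-7}0S^{-1}\beta^{\sigma_3/2}=O\Big(\frac\rho{a\Lambda}\Big)\,.
\end{gathered}
\end{equation}
We only need the entry
\[
(\Delta_1)_{21}=\sqrt{\frac a\rho}\;\frac{5+6w/a}{48\,w^2(q+w)}\,,
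\]
whose principal part at $w=0$ is
\[
\Pi:=\sqrt{\frac a\rho}\,\frac1{48q}\Big[\frac5{w^2}+\Big(\frac6a-\frac5q\Big)\frac1w\Big]\,.
\]

{\bfseries Step 5: The small norm problem.} The jump contour of $E$ consists of two circles, one segment and five rays. Its length inside any disc is at most an absolute constant times the radius. The Cauchy operators on it are thus bounded in $L^2$ uniformly in $a$ and $b$; see~\cite{L18} for Riemann--Hilbert theory on such contours.

We measure lengths in the variable $z/\rho$, in which $\partial\mathcal U_1$ has length $O(a/\rho)$. By \eqref{eq:expsmall}, \eqref{eq:Delta0} and~\eqref{eq:Delta1}, the jump of $E$ differs from $I$ by $O(\Lambda^{-1})$ in $L^1\cap L^2\cap L^\infty$. Once $\Delta_0$ and $\Delta_1$ are subtracted on their circles, the difference is $O(\Lambda^{-2})$ in $L^1$. The Neumann series then gives, for $|z|\le\delta\rho/2$,
\[
E(z)=I+\sum_{j=0,1}\frac1{2\pi\i}\oint_{\partial\mathcal U_j}\frac{\Delta_j(z')}{z'-z}\diff z'+O(\Lambda^{-2})\,,
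\]
and the sum is $O(\Lambda^{-1})$. Since $(\Delta_0)_{21}$ is analytic in $\mathcal U_0$, the $(2,1)$ entry of the sum equals $3\beta/(8u)+\Pi$. Cauchy's estimate yields
\begin{equation}\label{eq:E21}
(E^{-1}E')_{21}(0)=\frac{\mathrm d}{\mathrm dz}\Big(\frac{3\beta}{8u}+\Pi\Big)\Big|_{z=0}+O\Big(\frac1{\rho\Lambda^2}\Big)\,.
\end{equation}

{\bfseries Step 6: Evaluation of the derivative.} Let $\mathbf p$ be the second column of $P_0$, so that $\sC\bv=E\mathbf p$ in $\mathcal U_0$. By~\eqref{eq:mulambda},
\begin{equation}\label{eq:p0}
\mathbf p(0)=\i\sqrt{2\pi\lambda}\,(1,0)^T\,,\qquad\mathbf p_2'(0)=\i\sqrt{2\pi/\lambda}\;\mu/2\,.
\end{equation}
Inserting this in~\eqref{eq:res} and recalling that $\det\sC=4\pi$, we obtain
\[
\partial_x\log F=\frac\mu4+\frac\lambda2\,(E^{-1}E')_{21}(0)\,.
\]
We have $\mu/4=8a^3b^2+2ab+1/(8a)$. Using~\eqref{eq:ubeta}, and the fact that $w=-2a$ at $z=0$, we find that the two terms of~\eqref{eq:E21} contribute
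\[
-\frac3{16}\Big(\log\frac u\beta\Big)'(0)=-\frac3{16a}+\frac1{16b}\,,\qquad
\frac\lambda2\,\frac{\mathrm d\Pi}{\mathrm dz}(0)=\frac b{48q}\Big(\frac1a-\frac5q\Big)\,,
\]
both up to $O(1/(\rho\Lambda))$. Adding the three contributions completes the proof.
\end{proof}

\section{The half-line and the left tail of ${\rm Airy}_{2\to1}$}\label{sec:half}

We now integrate Proposition~\ref{prop:SD} and identify the constant of integration.

\begin{proof}[{\bf Proof of Theorems~\ref{thm:origin} and~\ref{thm:main}}]
Set
\[
\Theta(s,x):=\log F(s,x)+H+J+\tfrac1{24}\log(16a^2b^3q)\,.
\]
We must show that $\Theta\to\zeta'(-1)$ as $\Lambda\to\infty$.

{\bfseries Step 1: Dependence on $x$.} At fixed $s$, relations~\eqref{eq:ab} give
\[
\partial_xa=\frac{a+2b}q\,,\qquad\partial_xb=-\frac{a+b}q\,,\qquad\partial_xq=\frac{b-a}q\,.
\]
Direct differentiation then shows that
\begin{equation}\label{eq:dHJ}
\partial_xH=-8a^3b^2\,,\qquad\partial_xJ=-2ab\,,
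\end{equation}
and that
\begin{align*}
-\frac1{24}\,\partial_x\log(a^2b^3q)&=\frac1{48q}\Big(3-\frac{8b}a+\frac{6a}b-\frac{5b}q\Big)\\
&=\frac1{16b}-\frac1{16a}+\frac b{48aq}-\frac{5b}{48q^2}\,.
\end{align*}
Proposition~\ref{prop:SD} therefore says that $\partial_x\Theta=O(1/(\rho\Lambda))$.

Write $\ell:=\sqrt{|s|}$, and note that $\partial_xa\asymp-\partial_xb\asymp1$. For $x\ge0$ we have $\rho=b$ and $\Lambda\asymp(\ell b)^{3/2}$. For $x\le0$ we have $\rho=a$ and $\Lambda\asymp\ell a^2$. In either case $\rho$ increases as $x$ moves towards $0$. So, if $\Lambda$ is large at $x$, the proposition applies on the whole interval between $x$ and $0$. Integrating $\ell^{-3/2}b^{-5/2}$ in $b$, or $\ell^{-1}a^{-3}$ in $a$, we get
\begin{equation}\label{eq:Theta}
\Theta(s,x)=\Theta(s,0)+O(1/\Lambda)\,.
\end{equation}

{\bfseries Step 2: The constant.} Fix a large negative $m$, take $x=\sqrt{m-s}$, and let $s\to-\infty$. By~\eqref{eq:ab} we have $4ab+b^2=|m|$, so $b\to0$ and $ab\to|m|/4$. Consequently
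\[
H\to|m|^3/12\,,\qquad J\to0\,,\qquad16a^2b^3q\to|m|^3/2\,,\qquad\Lambda\to(|m|/4)^{3/2}\,.
\]
By~\eqref{eq:ends}, $\Theta(s,x)$ converges to
\[
\Theta_m:=\log F_2(m)+\frac{|m|^3}{12}+\frac18\log|m|-\frac1{24}\log2\,.
\]
Hence~\eqref{eq:Theta} gives $\limsup_{s\to-\infty}|\Theta(s,0)-\Theta_m|\le C|m|^{-3/2}$. By~\eqref{eq:GUE}, $\Theta_m\to\zeta'(-1)$ as $m\to-\infty$, and so $\Theta(s,0)\to\zeta'(-1)$. Since $\Lambda\to\infty$ forces $s\to-\infty$, Theorem~\ref{thm:main} now follows from~\eqref{eq:Theta}.

For $a=b=\sqrt{|s|/5}$ we have $H=\frac2{15}|s|^3$, $J=\frac2{3\sqrt5}|s|^{3/2}$ and $16a^2b^3q=\frac{16}{25}|s|^3$. This is Theorem~\ref{thm:origin}.
\end{proof}

\section{The full line and the transition to GOE}\label{sec:window}

In this section $\Psi$, $\bv$ and $R$ refer to the full-line case, so $a=0$ and $b=\sqrt{|s|/2}$. On $L^2(\R)$ we have $I-\cK\mathbf 1_{(x,\infty)}=(I-\cK)(I+R\mathbf 1_{(-\infty,x)})$. Proposition~\ref{prop:kernel} and~\eqref{eq:ends} then give
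\begin{equation}\label{eq:ratio}
\frac{F(s,x)}{F_1(4^{1/3}s)}=\det(I+R)_{L^2(-\infty,x)}\,.
\end{equation}
It remains to find the scaling limit of $R$ near $k=-b$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:window}}]
We use the variable $t:=\sqrt{8b}\,z$, in which $k=x$ corresponds to $t=\tau$. The function $\eta$ with $a=0$ is
\[
\eta=\theta(k)-\theta(-b)=\tfrac23z^2(z-3b)=-\tfrac14t^2+\tfrac23(8b)^{-3/2}t^3\,.
\]

{\bfseries Step 1: The model problem.} Consider the entire matrix
\[
Z_0(t):=\mat{D_{-1/2}(t)}{\i D_{-1/2}(-t)}{2^{-3/2}\,\i D_{-3/2}(t)}{2^{-3/2}D_{-3/2}(-t)}\,.
\]
In analogy with~\eqref{eq:Psi}, set $Z:=Z_0U(\pm1)$ for $0<\pm\arg t<3\pi/5$, and $Z:=Z_0U(\pm1)L(\mp1)$ for $3\pi/5<\pm\arg t<\pi$. Recall that $D_\nu(t)=t^\nu\e^{-t^2/4}(1+O(t^{-2}))$ in closed subsectors of $|\arg t|<3\pi/4$, and that
\[
D_\nu(-t)=\e^{\mp\pi\i\nu}D_\nu(t)+\frac{\sqrt{2\pi}}{\Gamma(-\nu)}\,\e^{\mp\pi\i(\nu+1)/2}D_{-\nu-1}(\mp\i t)\,.
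\]
For $\pm\Im t>0$, the second column of $Z$ is therefore
\[
\big(\i\sqrt2\,\e^{\mp\pi\i/4}D_{-1/2}(\mp\i t),\ \e^{\pm\pi\i/4}D_{1/2}(\mp\i t)\big)^T\,.
\]
The first column of $Z$ is the first column of $Z_0$ when $|\arg t|<3\pi/5$. In the other two sectors it is $\mp$ the second column of $Z_0$. It follows that $\det Z=1$ and
\[
\widehat Z:=Z\e^{t^2\sigma_3/4}=\big(I+O(1/t)\big)\,t^{-\sigma_3/2}\qquad\text{as }t\to\infty\,.
\]

{\bfseries Step 2: Comparison with the model.} Let $E:=\sC\,\Psi\e^{-\eta\sigma_3}\widehat Z^{-1}$. By~\eqref{eq:infty} we can choose the constant matrix $\sC$ so that $E(\infty)=I$, and then $\det\sC=-2\pi\i$.

On $(-\infty,\frac32b)\cup\gamma_2\cup\bar\gamma_2$, the matrices $\Psi$ and $Z$ have the same jumps. There the jump of $E$ is the conjugate by $\widehat Z_-$ of a unipotent triangular matrix. Its off-diagonal entry is a bounded multiple of $\e^{2\eta}-\e^{-t^2/2}$ on the real axis, and of $\e^{-2\eta}-\e^{t^2/2}$ on the two rays. On $(\frac32b,\infty)\cup\gamma_1\cup\bar\gamma_1$ only one of the two exponentials is present, but there $|t|\ge cb^{3/2}$.

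On $\Sigma_U\cup\Sigma_L$ we have~\eqref{eq:sign} and $|\eta|\ge c|t|^2$. Moreover $\widehat Z^{\pm1}=O((1+|t|)^{1/2})$. Hence all the jumps of $E$ are $I+O(b^{-3/2}\e^{-c|t|^2})$. They are analytic, and the bound persists under small deformations of the rays. Small norm theory thus gives $E=I+O(b^{-3/2})$ on any fixed circle centered at $t=0$, and also uniformly on $\{\Re t\le-1\}$.

{\bfseries Step 3: Convergence of the determinants.} We have $\sC\Psi=EZ\e^{(\eta+t^2/4)\sigma_3}$. By Step~2 and the maximum principle, the entire function $\sC\bv$ converges locally uniformly in $t$ to the second column of $Z_0$. By~\eqref{eq:res},
\[
(8b)^{-1/2}R(k,k')=\frac{\det(\sC\bv(k),\sC\bv(k'))}{-2\pi\i\,(t-t')}\longrightarrow W(-t,-t')\,.
\]
In $\Omega_3^\pm$, the vector $\mp\bv$ is the first column of $\Psi$. This gives $|\sC\bv|\le C\e^{-c|t|^2}$ on the half-strip $\{\Re t\le\tau_0+1,\ |\Im t|\le1\}$, with $C$ depending on $\tau_0$. By Cauchy's estimate, the rescaled kernel is $O(\e^{-ct^2})$ for $t,t'\le\tau_0$. Hadamard's inequality now allows us to pass to the limit in the Fredholm series of~\eqref{eq:ratio}, uniformly in $\tau\le\tau_0$.
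\end{proof}

Since the ranges of Theorems~\ref{thm:main} and~\ref{thm:window} overlap, we also obtain the asymptotics of $\mathcal D$.

\begin{corollary}\label{cor:D}
We have $\mathcal D(\tau)\to1$ as $\tau\to-\infty$, and
\[
\mathcal D(\tau)\sim2^{5/24}\,3^{1/24}\,\e^{\zeta'(-1)/2}\,\tau^{-1/12}\,\e^{\tau^4/108+\tau^2/12}\qquad\text{as }\tau\to+\infty\,.
\]
\end{corollary}

\begin{proof}
The first claim follows from the Gaussian decay of $W$. For the second, fix $\tau>0$, take $x$ as in Theorem~\ref{thm:window}, and let $a,b$ be given by~\eqref{eq:ab}. As $s\to-\infty$, we have $b\sim\sqrt{|s|/2}$, $\partial_xa\to2/3$ and $\Lambda=a^2b\to\tau^2/18$. Integrating~\eqref{eq:dHJ} from $a=0$, we get
\[
\frac{|s|^3}6-H\to\frac{\tau^4}{108}\,,\qquad\frac{\sqrt2}3|s|^{3/2}-J\to\frac{\tau^2}{12}\,.
\]
Also $16a^2b^3q\sim\frac83\tau^2b^3$. On the other hand, \eqref{eq:GOE} reads
\[
F_1(4^{1/3}s)\sim2^{-1/3}\e^{\zeta'(-1)/2}\,b^{-1/8}\,\e^{-|s|^3/6-\sqrt2|s|^{3/2}/3}\,.
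\]
Divide the formula of Theorem~\ref{thm:main} by this one, and then let $\tau\to\infty$.
\end{proof}

\section{The flat--Brownian law}\label{sec:G}

We return to the half-line case. Denote by $\Phi_j$ and $\Psi_j$ the columns of $\Phi$ and $\Psi$. For a vector function $f$, write
\[
\cI[f]:=\e^{\theta(x)-\theta(k)}\,\frac{\det(f(k),\bv(x))}{k-x}\,.
\]
All the contour integrals below are in the variable $z=k-x$, and rays are oriented towards infinity.

\begin{proposition}\label{prop:G}
In the crossover region,
\[
\frac{G(s,x)}{F(s,x)}=\int_{-\infty}^{-2a}\cI[\bv]\diff z+\int_{\gamma_2\cup\bar\gamma_2}\cI[\Psi_2]\diff z\,.
\]
\end{proposition}

\begin{proof}
Define
\[
h:=A_x+\int_x^\infty A_l\,\e^{\theta(x)-\theta(l)}R(l,x)\diff l\,.
\]
The identity $R=\cK+\cK R$ extends analytically to all values of the first variable. With~\eqref{eq:swap}, it gives
\[
-2\int_s^\infty A'_{-k}(v)\,h(v)\diff v=\e^{\theta(x)-\theta(k)}R(k,x)=\cI[\bv]\qquad\text{for all }k\in\R\,.
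\]
By~\eqref{eq:rankone}, this implies $h=A_x+K_xh$. It is clear from~\eqref{eq:Kx} that $K_x$ decays faster than any exponential in both variables, so $h$ does too. The formula for a rank one perturbation then gives $G/F=1-\int_s^\infty B_x(v)h(v)\diff v$.

By~\eqref{eq:fourier}, as $k\to+\infty$ we have $\int_v^\infty A_k\to\frac12$ and $A'_k(v)=O((1+|v|)k^{-3/2})$. Since $\partial_k\int_v^\infty A_{-k}=A'_{-k}(v)$, it follows that $B_x=-2\int_{-\infty}^xA'_{-k}\diff k$. By Fubini's theorem,
\begin{equation}\label{eq:GF}
\frac GF=1-\int_{-\infty}^0\cI[\bv]\diff z\,.
\end{equation}

Now integrate $\cI[\Phi_1]$ along a loop that starts and ends at $-2a$ and surrounds $(-2a,0]$ counterclockwise. We evaluate this integral in two ways.

First, collapse the loop onto the interval. By~\eqref{eq:Phi}, the lower boundary value of $\Phi_1$ exceeds the upper one by $\bv$, and $z\,\cI[\Phi_1]\to\i/(2\pi)$ as $z\to0$. So the loop integral equals $\int_{-2a}^0\cI[\bv]\diff z-1$.

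Second, open the loop onto $\bar\gamma_2$ and $\gamma_2$. This is allowed because, by~\eqref{eq:infty}, $\cI[\Phi_1]=O(|z|^{-3/2})$ in $\Omega_1^\pm\cup\Omega_2^\pm$. We have $\Phi_1=\bv-\Psi_2$ on $\bar\gamma_2$ and $\Phi_1=\Psi_2-\bv$ on $\gamma_2$. Since $\cI[\bv]=O(|z|^{-3/2})$ in $\Omega_3^\pm$, the two integrals of $\cI[\bv]$ can be rotated onto the negative axis. So the loop integral also equals
\[
-2\int_{-\infty}^{-2a}\cI[\bv]\diff z-\int_{\gamma_2\cup\bar\gamma_2}\cI[\Psi_2]\diff z\,.
\]
Equating the two expressions and substituting in~\eqref{eq:GF} proves the claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:G}}]
Under our assumption, $a\asymp b\asymp\ell=\sqrt{|s|}$ and $\Lambda\asymp\ell^3$, with constants depending on the compact set. We use the objects of Section~\ref{sec:SD}. The jumps of $E$ are analytic, so the usual contour deformation upgrades Step~5 there to $E=I+O(\ell^{-3})$ uniformly in the plane. In particular, $\sC\Psi\e^{-g\sigma_3}$ is bounded by a power of $\ell$ on the contours of Proposition~\ref{prop:G}, including their parts inside $\mathcal U_1$. Let $p:=\theta(k)-\theta(x)-\chi$ be the polynomial part of $\eta$ in~\eqref{eq:etainf}. The exponential factor in $\cI$ is then $\e^{-\chi-p}$.

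{\bfseries Step 1: The two rays.} We have
\[
p(-2a+y)=\tfrac13a^3+a^2b+a(a+2b)y-2(a+b)y^2+\tfrac23y^3\,.
\]
For $y=t\e^{\pm3\pi\i/5}$ with $t\ge0$, this gives
\[
\Re p\ge\tfrac13a^3+a^2b-0.31\,a(a+2b)t+1.6\,(a+b)t^2\ge\tfrac14a^2(a+b)\,.
\]
Moreover, $\Psi_2$ carries the factor $\e^{-g}=d\,\e^{-\eta}$, and $\Re\eta\ge c|\eta|$ by~\eqref{eq:sign}. The two rays therefore contribute $O(\e^{-\chi-c\ell^3})$.

{\bfseries Step 2: The negative axis.} We have
\[
\eta'^{\,2}=4\big(z^2+(a-2b)z-ab\big)^2\,\frac{z+2a}z\,.
\]
So $\eta'^{\,2}-p'^{\,2}$ is rational, with a single simple pole at $0$. By~\eqref{eq:etainf} it tends to $-4c_*$ at infinity. Hence
\[
\eta'^{\,2}-p'^{\,2}=-4c_*+8a^3b^2/z\,.
\]
For $z\le-2a$ the right side is negative and $\eta'$ is real. Thus $p'$ does not vanish there, and $p'>|\eta'|$. Consequently $\eta-p$ decreases strictly from the value $0$ at $-\infty$. It is homogeneous of degree three in $(z,a,b)$, so~\eqref{eq:etainf} yields
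\begin{equation}\label{eq:etap}
\eta-p\le-\frac{c\,\ell^4}{|z|}\,,\qquad\eta-p=-\frac{c_*}{|z|}+O\Big(\frac{\ell^5}{z^2}\Big)\qquad\text{for }z\le-2a\,.
\end{equation}
In particular, the interval $[-3a,-2a]$ contributes $O(\e^{-\chi-c\ell^3})$.

For $z\le-3a$ we take boundary values from above, where $\bv=-\Psi_1$ and $d=\i|d|$. By~\eqref{eq:Eout} and~\eqref{eq:p0},
\[
\sC\bv(k)=\frac{\i\e^\eta}{|d|}\,E(z)\begin{pmatrix}\beta^{-1/2}\\-\beta^{1/2}\end{pmatrix}\,,\qquad
\sC\bv(x)=\i\sqrt{2\pi\lambda}\;E(0)\begin{pmatrix}1\\0\end{pmatrix}\,.
\]
Using $\det\sC=4\pi$ and~\eqref{eq:mulambda}, we obtain
\begin{align*}
\cI[\bv]&=\e^{-\chi+\eta-p}\,\frac{\sqrt{2\pi\lambda\beta}}{4\pi|z||d|}\,\big(1+O(\ell^{-3})\big)\\
&=\e^{-\chi+\eta-p}\sqrt{\frac{a^3b}{2\pi}}\;|z|^{-3/2}\big(1+O(\ell^{-3}+\ell/|z|)\big)\,.
\end{align*}
Substitute $|z|=c_*/t$, recalling that $c_*\asymp\ell^4$. By~\eqref{eq:etap} and dominated convergence,
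\[
\frac GF\sim\e^{-\chi}\sqrt{\frac{a^3b}{2\pi c_*}}\int_0^\infty t^{-1/2}\e^{-t}\diff t=\e^{-\chi}\sqrt{\frac{2b}{a+4b}}\,.
\]
This is the first claim. For $x=0$ the right side equals $\sqrt{2/5}\,\exp\{-\frac2{3\sqrt5}|s|^{3/2}\}$, and the second claim follows from Theorem~\ref{thm:origin}.
\end{proof}

\end{document}
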